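# LINEAR SYSTEMS FOR SIMPLE AND CAPACITATED $b$-MATCHINGS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Cook and Pulleyblank described the minimal defining system, and the minimal totally dual integral system with integer left hand sides, for the convex hulls of the simple and of the capacitated $b$-matchings of a graph. Starting, as they do, from the total dual integrality of the Edmonds–Johnson system, we give a short proof that treats all capacities at once. For general capacities one side condition in their totally dual integral system has to be corrected; the statements for simple $b$-matchings are unchanged. The proof also yields a polynomial time test for membership in that system for arbitrary capacities.

*Key words.* Graphs, $b$-matchings, facets, total dual integrality, separability.

## 1. Introduction

Let $G$ be a graph with a positive integer bound $b_v$ on each node and a positive integer capacity $c_e$ on each edge. A *$(b,c)$-matching* gives each edge $e$ an integer between $0$ and $c_e$, so that the total at each node $v$ is at most $b_v$. When $c\equiv1$ it is a *simple $b$-matching*, and when also $b\equiv 1$ it is a *$1$-matching*. Edmonds [8] described the convex hull of the $1$-matchings by linear inequalities. The work of Edmonds and Johnson [10] extends this description to $P(G,b,c)$, the convex hull of the $(b,c)$-matchings.

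These descriptions are redundant, and there are two natural ways to trim them. One may keep just the facet inducing inequalities, which form the minimal defining system. Or one may insist that the system remain *totally dual integral* [9], meaning that the dual linear program has an integral optimal solution for each integral objective with a finite optimum. Schrijver [16] proved that a rational polyhedron of full dimension has exactly one minimal totally dual integral defining system with integer left hand sides. It is called the *Schrijver system*.

For $1$-matchings the two systems were found by Pulleyblank and Edmonds [15] and by Cunningham and Marsh [7]. For $b$-matchings without capacities they are due to Pulleyblank [13, 14] and Cook [3]. Cook and Pulleyblank [5] found both systems for simple and for capacitated $b$-matchings, and theirs is the only earlier proof known to us. It obtains the structure of nonseparable graphs from Tutte's factor theorem, in two parity cases. Its facet argument treats $b_v=1$ and $b_v\ge2$ separately, the latter by an extremal choice of alternating trails. A further reduction through parallel edges handles capacities.

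Here these steps are replaced by one observation, Lemma 3.2. If an edge is added to a nonseparable graph other than a star, or one of its nodes is split, then the maximum size of a $(b,c)$-matching increases whenever the obvious degree count allows it to. We use this in three ways:

* Adding a pendant edge shows that the graph is critical or bicritical.
* Splitting a node, and augmenting once, gives the facets.
* Adding an edge of $G$ gives the side conditions.

Apart from standard polyhedral theory and Schrijver's uniqueness theorem, the only result used without proof is Theorem 2.1, from which [5] also starts. The algorithmic Corollary 3.10 uses, in addition, a known matching algorithm.

Several ideas are borrowed. The passage to closed nonseparable sets is due to Cook [4]. Splitting a node according to the coefficients of an equation is Lovász' method for $1$-matchings (see [6, 11]). That a separation of a split graph gives a separation of the original graph is used in special cases in [5], and the count in Theorem 3.5 follows the counts made there.

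The main result is Theorem 3.8. It is Theorems 4.4 and 4.9 of [5], with the correction explained in Remark 3.9. Theorem 3.5 characterises the nonseparable graphs that occur in it, including the capacitated bicritical ones, whose recognition was left open in [5, Remark 4.10]. In §4 we read off the theorems of [5] on simple $b$-matchings. Triangle-free $2$-matchings are not considered.

Graphs are finite and loopless, and may have parallel edges. The node and edge sets of $G$ are $VG$ and $EG$. We write $\delta(v)$ for the edges at $v$, and $\gamma(S)$ and $\delta(S)$ for the edges with two ends and with one end in $S$. Subgraphs have no isolated nodes, inherit $b$ and $c$, and are identified with their edge sets. We put $F+g=F\cup\{g\}$, $x(F)=\sum_{e\in F}x_e$ and $|x|=x(EG)$, and call $|x|$ the *size* of $x$. The incidence vectors of $e$ and $F$ are $\chi_e$ and $\chi_F$. A *star* is a nonempty subset of some $\delta(v)$. The parts of a partition are nonempty.

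From now on, *matching* means $(b,c)$-matching. Since $0$ and every $\chi_e$ are matchings, $P=P(G,b,c)$ has full dimension and each inequality $x_e\ge0$ is facet inducing.

## 2. Matchings and separability

The following classical theorem comes from the work of Edmonds and Johnson [10]; see [1] and [17, Chapter 32].

**THEOREM 2.1.** *The following system defines $P$ and is totally dual integral:*

$$
\begin{aligned}
0\le x_e&\le c_e &&\forall e\in EG,\\
x(\delta(v))&\le b_v &&\forall v\in VG,\\
x(\gamma(S))+x(J)&\le\lfloor (b(S)+c(J))/2\rfloor &&\forall S\subseteq VG,\ J\subseteq\delta(S).
\end{aligned}\tag{2.1}
$$

Thus for each integral $w$ there is a family of upper bound inequalities from (2.1), with repetitions allowed, whose supports cover each edge $e$ at least $w_e$ times and whose right hand sides sum to $\max\{wx:x\in P\}$. We discard members with empty support.

A *matching of* $F\subseteq EG$ is a matching that vanishes outside $F$. The *rank* $r(F)$ is the largest size of one. Rank is monotone, subadditive, and positive on nonempty sets. A *separation* of $F$ is a partition $(A,B)$ of $F$ with $r(A)+r(B)=r(F)$. A nonempty set is *nonseparable* if it has no separation. A set $F$ is *closed* if $r(F+g)>r(F)$ for every $g\in EG-F$.

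**LEMMA 2.2.** *Let a nonseparable set $F$ be covered by $F_1,\dots,F_k$, and let $\rho_i\ge r(F\cap F_i)$ be positive integers with $\sum\rho_i\le r(F)$. Then $k=1$.*

PROOF. Suppose $k\ge2$, and put $A=F\cap F_1$ and $B=F-F_1$. Then
$$r(F)\le r(A)+r(B)\le\rho_1+(\rho_2+\dots+\rho_k)\le r(F).$$
Equality forces $r(A)>0$ and $r(B)>0$, so $(A,B)$ is a separation. ∎

**LEMMA 2.3** (Cook [4]). *The Schrijver system for $P$ consists of $x\ge0$ and the inequalities $x(F)\le r(F)$ for the closed nonseparable sets $F$.*

PROOF. Let $w$ be integral. By Theorem 2.1 and weak duality, some family of nonempty sets covers each $e$ at least $w_e$ times and has total rank $\max\{wx:x\in P\}$. Choose such a family with as many members as possible and, subject to this, with the largest sum of cardinalities. Every member is then nonseparable and closed. So the stated system defines $P$ and is totally dual integral.

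No inequality $x_e\ge0$ can be omitted. If $x(F)\le r(F)$ could be omitted, then $w=\chi_F$ would give a cover of $F$ by other sets, of total rank $r(F)$. By Lemma 2.2 the cover has a single member, which contradicts the fact that $F$ is closed. ∎

We need two more standard tools. The first is the augmenting path principle of Berge [2], in its form for trails.

**LEMMA 2.4.** *If $x$ is a matching of $F$ with $|x|<r(F)$, then $F$ has a matching $z$ with $|z|=|x|+1$ and $z(\delta(v))\ge x(\delta(v))$ for every $v$.*

PROOF. Let $y$ be a larger matching of $F$. Take $y_e-x_e$ blue copies of $e$ if $y_e>x_e$, and $x_e-y_e$ red copies if $x_e>y_e$. At each node, pair as many blue ends with red ends as possible. This links the copies into alternating trails. Blue copies are in the majority, so some trail starts and finishes with unpaired blue ends. Obtain $z$ from $x$ by adding the blue copies of this trail and subtracting its red ones. Each $z_e$ lies between $x_e$ and $y_e$. Degrees change only at the ends of the trail, where they rise but do not exceed those of $y$. ∎

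**LEMMA 2.5.** *For $F\ne\emptyset$, the inequality $x(F)\le r(F)$ is facet inducing if both of the following hold.*

(F1) *For each $g\notin F$, there is a maximum matching $x$ of $F$ such that $x+\chi_g$ is a matching.*

(F2) *For each partition $(A,B)$ of $F$, there are $e\in A$, $f\in B$ and a vector $z$ such that $z-\chi_e$ and $z-\chi_f$ are maximum matchings of $F$.*

PROOF. Let $wx$ be constant on the face. By (F1), $w$ vanishes outside $F$. If $w$ were not constant on $F$, then (F2) would fail with $A$ the set of edges of $F$ of largest weight. So $w$ is a multiple of $\chi_F$. ∎

## 3. Capacitated $b$-matchings

For a graph $H$ with bounds and capacities, put
$$b^H_v=\min\{b_v,\,c(\delta_H(v))\},\qquad \beta(H)=\sum_v b^H_v,$$
where $b_v^H=0$ if $v\notin VH$. The *deficiency* at $v$ of a matching $x$ of $H$ is $b^H_v-x(\delta(v))$. Deficiencies are nonnegative and sum to $\beta(H)-2|x|$, so
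$$r(H)\le\lfloor\beta(H)/2\rfloor.\tag{3.1}$$
We call $x$ *$t$-deficient at $v$* if its deficiency is $t$ at $v$ and $0$ elsewhere.

A connected graph $H$ with at least three nodes is *critical* if it has a $1$-deficient matching at each node, and *bicritical* if it has a $2$-deficient matching at each node. In the first case $\beta(H)$ is odd and these matchings are maximum. In the second, $\beta(H)$ is even and $b_v\ge2$ on $VH$. A star is neither critical nor bicritical, because the deficiency at its centre minus the sum of the other deficiencies is the same for all its matchings.

A node $v$ of $H$ is *free* if $c(\delta_H(v))\le b_v$, and *binding* otherwise. The degree constraint at a free node is redundant. Hence:

(3.2) *A partition $(A,B)$ of $H$ is a separation if no binding node meets both $A$ and $B$.*

To *split* $v$ along a partition $(A,B)$ of $\delta_H(v)$ is to replace it by two nodes, one meeting $A$ and the other meeting $B$, **each with the full bound $b_v$**. Every matching of $H$ remains a matching. Splitting a free node leaves $\beta$ unchanged. Splitting a binding node increases $\beta$, since in that case
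$$\min\{b_v,c(A)\}+\min\{b_v,c(B)\}\ge b_v+1.$$

**LEMMA 3.1.** *If $H$ is nonseparable, then either $r(H)=\lfloor\beta(H)/2\rfloor$, or $H\subseteq\delta(v)$ and $r(H)=b_v$ for some $v$.*

PROOF. Apply Theorem 2.1 with $w=\chi_H$. By Lemma 2.2, a single inequality of (2.1) has support containing $H$ and right hand side $r(H)$. A degree inequality gives the second alternative. For $x_e\le c_e$ we have $\beta(H)\le2c_e$, and for an inequality of the last kind we have $\beta(H)\le b(S)+c(J)$. In both cases equality holds in (3.1). ∎

The next lemma is the key step.

**LEMMA 3.2.** *Let $H$ be nonseparable and not a star. Let $H'$ arise from $H$ by splitting a node, or by adding an edge whose ends may be new nodes.*

(a) *If $r(H')=r(H)$, then $H'$ is nonseparable.*

(b) *$r(H')>r(H)$ if and only if $\beta(H')\ge2r(H)+2$.*

PROOF. No edge set has smaller rank in $H'$ than in $H$. If $r(H')=r(H)$, then the two parts of a separation of $H'$, with their ranks in $H'$, would contradict Lemma 2.2 for $H$. This proves (a).

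Since $H'$ is not a star, (a) and Lemma 3.1 show that $r(H')=r(H)$ implies $\beta(H')\le2r(H)+1$. On the other hand, $r(H')>r(H)$ implies $\beta(H')\ge 2r(H)+2$ by (3.1). ∎

**LEMMA 3.3.** *If $H$ is nonseparable and not a star, then $r(H)=\lfloor\beta(H)/2\rfloor$ and $H$ is critical or bicritical.*

PROOF. The rank is given by Lemma 3.1, so $\beta(H)+t=2r(H)+2$ for some $t\in\{1,2\}$. By (3.2), $H$ is connected, and it has at least three nodes because it is not a star. We may replace $b$ by $b^H$, as this changes no matching of $H$.

Join any node $v$ to a new node of bound $t$ by an edge of capacity $t$. The new graph has $\beta=2r(H)+2$. By Lemma 3.2 it has a matching of size $r(H)+1$, and this matching has no deficiency. Its restriction to $H$ is $t$-deficient at $v$. ∎

**LEMMA 3.4.** *Let $H$ be critical and nonseparable, let $v$ be binding, and let $(A,B)$ be a partition of $\delta_H(v)$. There is an integral vector $z$ with $z(A)>0$ and $z(B)>0$ such that, for each edge $e=(u,v)$ with $z_e>0$, the vector $z-\chi_e$ is a matching of $H$ that is $1$-deficient at $u$.*

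PROOF. Split $v$ along $(A,B)$ to obtain $H'$. Then $\beta(H')\ge\beta(H)+1=2r(H)+2$, so $r(H')>r(H)$ by Lemma 3.2.

Take a matching of $H$ that is $1$-deficient at $v$, and augment it in $H'$ by Lemma 2.4 to obtain $z$. Every node $u\neq v$ already had the largest possible degree $b^H_u$, and so keeps it. Therefore $z(A)+z(B)=b_v+1$. As $z(A)\le b_v$ and $z(B)\le b_v$, both terms are positive. Removing one unit from an edge $(u,v)$ restores the bound at $v$ and leaves deficiency $1$ at $u$ only. ∎

We can now say which critical and bicritical graphs are nonseparable. Let $H^\circ$ be obtained from $H$ by replacing each free node with nodes of degree one, one for each of its edges. If $v$ has degree at least two and $e\in\delta_H(v)$, let $H_{e,v}$ be obtained by splitting $v$ along $(\{e\},\delta_H(v)-\{e\})$.

**THEOREM 3.5.** *A critical or bicritical graph $H$ is nonseparable if and only if the following conditions hold.*

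(a) *$H^\circ$ is connected and has no cutnode $q$ with $b_q=1$.*

(b) *For each edge $e=(u,v)$ such that $v$ is binding and has degree at least two:*

* *if $H$ is critical, some matching $x$ that is $1$-deficient at $u$ has $x_e<c_e$;*
* *if $H$ is bicritical, either $r(H_{e,v})>r(H)$, or $H_{e,v}$ is critical and nonseparable.*

PROOF. Condition (a) says that, for each partition of $H$ into two sets, the bounds of the binding nodes meeting both sets sum to at least $2$.

We use the following identity twice. Suppose that $q$ is the only binding node meeting both $F$ and $H-F$, and that $x$ is $b_q$-deficient at $q$. Then $x$ vanishes on $\delta(q)$ and fills to capacity every edge at a free node. Summing degrees within $F$ gives
$$\beta(F)=2x(F)+b^F_q.\tag{3.3}$$

*Necessity.* Let $H$ be nonseparable. By (3.2), condition (a) can fail only for a partition $(A,B)$ with exactly one common binding node $q$, where $b_q=1$. Then $H$ is critical. Take $x$ that is $1$-deficient at $q$. By (3.1) and (3.3), $r(A)=x(A)$ and $r(B)=x(B)$. So $(A,B)$ is a separation, a contradiction.

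For critical $H$, condition (b) follows from Lemma 3.4 with $A=\{e\}$, by taking $x=z-\chi_e$. For bicritical $H$, suppose that $r(H_{e,v})=r(H)$. By Lemma 3.2, $H_{e,v}$ is nonseparable and $\beta(H_{e,v})\le2r(H)+1$. As $\beta(H_{e,v})>\beta(H)=2r(H)$, this number is odd. So $H_{e,v}$ is critical by Lemma 3.3.

*Sufficiency.* Assume (a) and (b), and suppose that $H$ has a separation. Separating repeatedly, partition $H$ into nonseparable sets $F_1,\dots,F_k$ with $k\ge2$ and $\sum r(F_i)=r(H)$. Call a node *shared* if it is binding in $H$ and the number $m_v$ of parts meeting it is at least $2$.

*Claim 1: $r(F_i)=\lfloor\beta(F_i)/2\rfloor$ for every $i$.*

Otherwise, by Lemma 3.1, $F_i\subseteq\delta(v)$ and $r(F_i)=b_v$ for some $v$. Let $x$ be a matching of $H$ that is $t$-deficient at $v$, where $t\in\{1,2\}$. Then $x(F_i)\le r(F_i)-t$, so $|x|\le r(H)-t$. But $|x|=(\beta(H)-t)/2\ge r(H)-t/2$.

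*Claim 2: $b_v^{F_i}=b_v$ whenever a shared node $v$ meets $F_i$.*

Otherwise $v$ is free in $F_i$. Choose $e=(u,v)\in F_i$. If $H$ is critical, take $x$ as in (b). The restriction of $x+\chi_e$ to each part is a matching, so $r(H)+1\le\sum r(F_j)$, which is false. If $H$ is bicritical, each part has the same matchings in $H_{e,v}$ as in $H$. Hence $H_{e,v}$ has rank $r(H)$ and has a separation, contrary to (b).

At a node that is not shared, $\sum_i b_v^{F_i}=b^H_v$. By (a), the bounds of the shared nodes of each part sum to at least $2$. The two claims now give
$$
\begin{aligned}
2r(H)+k\ \ge\ \sum_i\beta(F_i)&=\beta(H)+\sum_{v\text{ shared}}(m_v-1)b_v\\
&\ge\beta(H)+\tfrac12\sum_{v\text{ shared}}m_vb_v\ \ge\ \beta(H)+k.
\end{aligned}
$$
By (3.1), equality holds throughout. Thus $\beta(H)$ is even, every $\beta(F_i)$ is odd, and the bounds of the shared nodes of each part sum to exactly $2$. So $H$ is bicritical, and $F_1$ has just one shared node $q$, with $b_q=2$. Applying (3.3) to a matching that is $2$-deficient at $q$ shows that $\beta(F_1)$ is even, a contradiction. ∎

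For critical graphs this is Theorems 3.5 and 4.6 of [5], where in the latter the degree of $v$ must be read as $c(\delta(v))$. The degree restriction in (b) makes no difference there, since a binding node of degree one forces $x_e<c_e$.

We turn to the facets of $P$.

**LEMMA 3.6.** *Let $H$ be a critical nonseparable subgraph of $G$ such that each edge outside $H$ has an end $u$ with $b^H_u<b_u$. Then $x(H)\le r(H)$ is facet inducing.*

PROOF. We apply Lemma 2.5. Let $g=(u,v)\notin H$ with $b_u^H<b_u$. For (F1), take a matching of $H$ that is $1$-deficient at $v$ if $v\in VH$, and any maximum matching of $H$ otherwise.

For (F2), let $(A,B)$ be a partition of $H$. By (3.2), some binding node $v$ meets both parts. Apply Lemma 3.4 to $(A\cap\delta(v),B\cap\delta(v))$. ∎

It remains to deal with stars. For $F\subseteq\delta(v)$ put $s(F,v)=\sum_{u\ne v}b^F_u$, and let $s_v=s(\delta(v),v)$. Let $E^*$ be the set of edges $e$ such that each end $v$ of $e$ has either $b_v>c_e$, or $b_v=c_e$ and degree one. Let $V^*$ be the set of nodes $v$ satisfying one of the following.

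(3.4) $s_v\ge b_v+2$.

(3.5) $s_v=b_v+1$, and no edge joins two neighbours $p,q$ of $v$ with $b^{\delta(v)}_p=b_p$ and $b^{\delta(v)}_q=b_q$.

(3.6) The component of $v$ has exactly two nodes $u,v$, and $b_u=b_v<c(\delta(v))$.

(In [5], the last case also admits an isolated edge with $c_e=b_v\le b_u$. Its inequality already arises from $E^*$.)

**LEMMA 3.7.** *The inequalities $x(F)\le r(F)$ for closed nonseparable stars $F$ are exactly $x_e\le c_e$ for $e\in E^*$ and $x(\delta(v))\le b_v$ for $v\in V^*$. All of them are facet inducing.*

PROOF. Let $F\subseteq\delta(v)$. A vector supported on $F$ that meets all the requirements of a matching, except possibly the bound at $v$, can be increased one unit at a time to size $s(F,v)$ while keeping this property. In particular, $r(F)=\min\{b_v,s(F,v)\}$.

Let $F$ be closed and nonseparable. Suppose first that $s(F,v)>b_v$ for some centre $v$ of $F$. Then $r(F)=b_v$, so $F=\delta(v)$. If $s_v=b_v+1$, an edge $g$ of the kind forbidden in (3.5) would give $\beta(F+g)=2b_v+1$, and so $r(F+g)=r(F)$. Hence (3.4) or (3.5) holds.

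Suppose instead that $s(F,v)\le b_v$ for every centre $v$. The bound at a centre is then redundant, so rank is additive over the classes of parallel edges of $F$. Thus all edges of $F$ join the same two nodes $u,v$. Both are centres, so
$$\min\{b_u,c(F)\}\le b_v,\qquad\min\{b_v,c(F)\}\le b_u.$$
If $c(F)\le\min\{b_u,b_v\}$, then $F$ is a single edge $e$ of rank $c_e$, and $e\in E^*$ because $F$ is closed. Otherwise $b_u=b_v<c(F)$, and closedness gives $F=\delta(u)=\delta(v)$. This is (3.6).

Conversely, by Lemma 2.3 it suffices to show that the listed inequalities are facet inducing, and we use Lemma 2.5. For $e\in E^*$, the matching $c_e\chi_e$ verifies (F1), and (F2) is vacuous. Under (3.6), condition (F1) is clear. For (F2), take any $e\in A$ and $f\in B$, and increase $\chi_e+\chi_f$ within the capacities to a vector $z$ on $\delta(v)$ of size $b_v+1$.

Finally, assume (3.4) or (3.5). Given $g\notin\delta(v)$, lower by one the bounds at both ends of $g$. This lowers $s_v$ by at most $2$, and by at most $1$ under (3.5). So $\delta(v)$ still has a matching of size $b_v$, which proves (F1).

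For (F2), choose $e\in A$ and $f\in B$, not parallel if $v$ has more than one neighbour. If $v$ has only one neighbour $u$, then $b_u\ge s_v\ge2$. In either case $\chi_e+\chi_f$ respects every bound except possibly that at $v$. Increase it, as in the first paragraph, to a vector $z$ of size $b_v+1$. ∎

In the main theorem, an inequality that is listed more than once is counted once.

**THEOREM 3.8.** *The Schrijver system for $P(G,b,c)$ consists of*

(i) *$x_e\ge0$ for each $e\in EG$;*

(ii) *$x_e\le c_e$ for each $e\in E^*$;*

(iii) *$x(\delta(v))\le b_v$ for each $v\in V^*$;*

(iv) *$x(H)\le(\beta(H)-1)/2$ for each critical nonseparable subgraph $H$ such that no edge $(u,v)$ outside $H$ has $b^H_u=b_u$ and $b^H_v=b_v$;*

(v) *$x(H)\le\beta(H)/2$ for each bicritical nonseparable subgraph $H$ such that $\beta(H+g)\ge\beta(H)+2$ for every edge $g$ outside $H$.*

*Up to positive scalar multiples, the unique minimal defining system is* (i)–(iv).

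PROOF. By Lemma 2.3 we must list the closed nonseparable sets. By Lemma 3.7, the stars among them give (ii) and (iii). By Lemma 3.3, the nonseparable sets $H$ other than stars are critical or bicritical, with rank $\lfloor\beta(H)/2\rfloor$. By Lemma 3.2(b), such a set is closed exactly when $\beta(H+g)\ge2r(H)+2$ for all $g\notin H$. This is the condition in (iv) when $\beta(H)$ is odd, and the condition in (v) when it is even.

The inequalities (i)–(iv) are facet inducing, by Lemmas 3.6 and 3.7 and the last sentence of §1. An inequality in (v) is half the sum of the valid inequalities $x(\delta_H(v))\le b^H_v$, $v\in VH$. None of these is a multiple of it, because $H$ is not a star. So it is not facet inducing. ∎

**REMARK 3.9.** In place of the condition in (v), Theorem 4.4 of [5] imposes the condition in (iv) and also forbids edges $g=(u,v)$ with $u\in VH$, $v\notin VH$ and $\min\{c_g,b_v\}=1$. The two versions agree when $b^H=b$ on $VH$. This always holds for simple $b$-matchings (see §4) and for $b$-matchings without capacities. In general the published version is incorrect, as the following variant of an example in [5, Remark 4.10] shows.

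Let $H$ consist of a triangle $v_1v_2v_3$, with all bounds and capacities $4$, and an edge $v_1v_4$ of capacity $2$, where $b_{v_4}=3$. Obtain $G$ by adding an edge $g=v_4v_5$ with $c_g=b_{v_5}=1$. Then $\beta(H)=14$. In the edge order $v_1v_2,\ v_2v_3,\ v_3v_1,\ v_1v_4$, the matchings
$$(0,4,0,2),\quad(0,2,2,2),\quad(2,2,0,2),\quad(2,2,2,0)$$
show that $H$ is bicritical. In any partition of $H$ into two sets, either both sets contain a triangle edge and have rank at least $4$, or the ranks are $6$ and $2$. As $r(H)\le7$, the graph $H$ is nonseparable. Since $\beta(H+g)=16$, the inequality $x(H)\le7$ belongs to the Schrijver system. The published condition excludes it.

**COROLLARY 3.10.** *Given $G$, the vectors $b$ and $c$ in binary, and an inequality, one can decide in polynomial time whether the inequality belongs to the Schrijver system for $P(G,b,c)$, and whether it is a positive multiple of an inequality in the minimal defining system.*

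PROOF. Maximum matchings can be found in polynomial time [12], [17, Chapter 32]. Membership in (i)–(iii) and the side conditions of (iv) and (v) are checked by inspection. Whether $H$ has a $t$-deficient matching at $u$, with or without the requirement $x_e<c_e$, is decided by one such computation, after lowering $b^H_u$ by $t$ and, if required, $c_e$ by $1$. So criticality, bicriticality and the critical case of Theorem 3.5 can be tested. The bicritical case needs at most $2|EH|$ further rank computations and tests of the critical case. ∎

## 4. Simple $b$-matchings

Let $c\equiv1$, so that $b^H_v=\min\{b_v,d_H(v)\}$, where $d_H(v)$ is the degree of $v$ in $H$. One fact is special to this case:

(4.1) *A bicritical nonseparable graph $H$ has no free node.*

Indeed, if an edge $e$ met a free node, then $\beta(H-e)\le\beta(H)-1=2r(H)-1$. This gives $r(H-e)\le r(H)-1$, so $(\{e\},H-e)$ would be a separation.

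The following statements are Theorems 3.12, 3.14 and 3.15 of [5].

**THEOREM 4.1.** *Up to positive scalar multiples, the unique minimal defining system for the convex hull of the simple $b$-matchings of $G$ consists of*

(i) *$x_e\ge0$ for each $e\in EG$;*

(ii) *$x_e\le1$ for each edge $e$ having no end $v$ with $b_v=1$ and $d_G(v)>1$;*

(iii) *$x(\delta(v))\le b_v$ for each $v\in V^*$;*

(iv) *$x(H)\le\lfloor\beta(H)/2\rfloor$ for each critical nonseparable subgraph $H$ such that no edge $(u,v)$ outside $H$ has $d_H(u)\ge b_u$ and $d_H(v)\ge b_v$.*

*The Schrijver system is obtained by adding $x(H)\le\beta(H)/2$ for each connected component $H$ of $G$ that is bicritical and nonseparable.*

PROOF. Only item (v) of Theorem 3.8 needs translating. By (4.1), $b^H=b$ on $VH$. So a new edge raises $\beta(H)$ by at most $1$ if it meets $VH$, and by $2$ otherwise. The condition in (v) therefore says that $H$ is a component. ∎

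**THEOREM 4.2.** *For $c\equiv1$, a bicritical graph $H$ is nonseparable if and only if $H_{e,v}$ is critical and nonseparable for every edge $e$ and each end $v$ of $e$.*

PROOF. Every node of $H$ has degree at least two, so each $H_{e,v}$ is defined. If $H$ is nonseparable, then (4.1) gives $\beta(H_{e,v})=\beta(H)+1=2r(H)+1$. Hence $r(H_{e,v})=r(H)$, and Theorem 3.5(b) gives the conclusion.

Conversely, if every $H_{e,v}$ is critical, then every such splitting changes the parity of $\beta$. So no node is free and $H^\circ=H$. Both conditions of Theorem 3.5 now hold. ∎

**REMARK 4.3.** At the other extreme, let every capacity exceed every bound. Then no subgraph has a free node, and Claim 2 in the proof of Theorem 3.5 holds without condition (b). So every bicritical graph is nonseparable, and a critical graph is nonseparable exactly when it has no cutnode of bound $1$. Theorem 3.8 becomes the description of the two systems for $b$-matchings [3, 13, 14], and for $b\equiv1$ it gives the theorems of [7, 15].
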